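# On the Acceleration of Quasigradient Algorithms: In High Dimension, Smooth Convex Functionals Are Harder than Quadratic Ones

Claude

*Autonomous unpublished manuscript*

Adaptation algorithms are considered which receive, instead of the gradient, a quasigradient with worst-case relative error $\sin\theta$, $0<\theta<\pi/2$. Their speeds are compared by error bounds $O(n^{-\alpha})$ that hold uniformly in the dimension. On convex quadratic functionals a multi-step algorithm attains every exponent $\alpha<2-2\theta/\pi$. It is shown that on smooth convex functionals the best exponent is strictly smaller than $2-2\theta/\pi$ for every $\theta$, and that it is at most $2-c\,\theta^{2/3}/\ln(2/\theta)$ with an absolute constant $c>0$. This holds for all deterministic algorithms, even with exact values of the functional, and for all randomized algorithms using quasigradients only.

## 1. INTRODUCTION

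An adaptation algorithm has to locate the minimum $w^*$ of a performance functional $J$ whose gradient is not available. In the theory of Polyak and Tsypkin [1] the gradient is replaced by a quasigradient $s$, which in the mean makes an acute angle with it. We use the quantitative, deterministic form

$$|s-\nabla J(w)|\le \sin\theta\;|\nabla J(w)|,\qquad 0<\theta<\pi/2. \tag{1.1}$$

Up to scaling, this covers every $s$ with $\nabla J^{\mathrm T}s\ge c_1|\nabla J|^2$ and $|s|^2\le c_2\nabla J^{\mathrm T}s$, where $0<c_1<c_2$. Indeed, $s/c_2$ then satisfies (1.1) with $\cos^2\theta=c_1/c_2$.

Fritzsch [2] proposed to accelerate quasigradient algorithms by a two-step term whose coefficient is controlled by the observed performance. Behind his comparison of one-step and two-step algorithms stands a general question. How much acceleration is possible with any number of steps and any control of the coefficients?

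For exact gradients the answer can be read off from quadratic functionals. No algorithm has a dimension-free error of smaller order than $n^{-2}$ on them [3], and Nesterov's algorithm [4] attains this order on all smooth convex functionals. Particular algorithms, such as the two-step algorithm with constant coefficients, lose their acceleration outside the quadratic class [5]. The best algorithm does not.

Under (1.1), Gannot [6] and Kornilov et al. [7] preserve acceleration if $\theta$ decreases with the condition number or with $n$. Vernimmen and Glineur [8] analyse the one-step algorithm. Tyurin et al. [9] report an error of order $n^{-2}+n^{-1}\sin^2\theta$ for $\theta$ bounded away from $\pi/2$. The work closest to the present paper is that of Vasin and Gasnikov [10]. Using potential theory, they rule out the order $n^{-2}$ at every fixed $\theta>0$. Their examples are again quadratic.

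The aim of this paper is to show that, for every $\theta>0$, quadratic functionals no longer give the answer. In high dimension there are smooth convex functionals on which the best algorithm is slower by a power of $n$ than it need be on any quadratic one. Thus the lower bound proved below is stronger than any that quadratic examples can yield. The exact exponent for convex functionals is not determined here.

Several tools are taken from earlier work: maxima of affine functions and the resisting choice of coordinates [3], their smoothing [11], random rotations [12], and the Helson–Szegő estimate of the angle between past and future [13]. The new element is the multi-level functional of Sections 4 and 5.

## 2. ALGORITHMS AND THEIR CONVERGENCE EXPONENTS

Let $J$ be convex on $\mathbb R^D$, with an $L$-Lipschitz gradient and a minimum point satisfying $|w^*|\le R$. Put $J^*=J(w^*)$. An algorithm, which may know $L,R,\theta,n$, chooses points $w[0],\dots,w[n-1]$. At each $w[k]$ it receives an arbitrary vector $s[k]$ satisfying (1.1). Its result is a point $w[n]$. We consider three classes.

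**A.** Multi-step algorithms: $w[0]=0$, and $w[k]$ is a linear combination of $s[0],\dots,s[k-1]$. The coefficients may be chosen in any way, even with complete knowledge of $J$.

**B.** Arbitrary deterministic algorithms which receive $s[k]$ and the exact value $J(w[k])$.

**C.** Arbitrary randomized algorithms which receive $s[k]$.

Class A contains the two-step algorithms of [2], started from rest, with every rule for their scalar coefficients. Classes B and C also admit matrix step widths.

For a class of functionals, the *convergence exponent* is the supremum of the numbers $\alpha$ with the following property. There is a constant $C$ such that, for all $n$ and $D$, some algorithm of class A, B or C guarantees

$$E\{J(w[n])\}-J^*\le C\,LR^2\,n^{-\alpha}. \tag{2.1}$$

We denote it by $\alpha_{\rm quad}(\theta)$ for convex quadratic functionals and by $\alpha_{\rm conv}(\theta)$ for all the functionals described above. Their comparison consists of the following statements:

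1) $\alpha_{\rm quad}(\theta)\ge 2-2\theta/\pi$ (Theorem 1);

2) there is a convex functional whose gradient remains a quasigradient after it is truncated to a slowly growing subspace (Theorem 2);

3) this functional slows down all three classes of algorithms (Theorem 3), so much that $\alpha_{\rm conv}(\theta)<2-2\theta/\pi$ (Theorem 4).

## 3. QUADRATIC FUNCTIONALS

This section provides the standard of comparison. The proof is a small-gain argument of the kind used in [6]. Fractional memory has been used for stochastic gradients by Yarotsky [14].

Let $1\le\alpha<2-2\theta/\pi$. Choose $\theta'\in(\theta,\pi/2)$ and $\omega\in(0,1)$ with $\alpha\pi/2+\arcsin\omega\le\pi-\theta'$. Put

$$f(z)=\gamma z(1-z)^{-\alpha},\qquad \gamma=\frac{\omega^\alpha}{2L},\qquad \rho=n^{-6/n}.$$

Let $q$ be the time shift, $qv[k]=v[k-1]$, acting on sequences that vanish for $k<0$. The algorithm is

$$w=-f(\rho q)\,s,\qquad \bar w=\sum_{k=0}^n\rho^{-k}w[k]\Big/\sum_{k=0}^n\rho^{-k}, \tag{3.1}$$

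with result $\bar w$. It uses only $s[0],\dots,s[n-1]$ and belongs to all three classes.

**Theorem 1.** If $J$ is convex and quadratic and $n\ge2$, then

$$J(\bar w)-J^*\le C\,LR^2\,(\ln n/n)^{\alpha},$$

where $C$ depends only on $\alpha$ and $\theta$.

Proof. For $0\le\lambda\le L$ put $T=\lambda f/(1+\lambda f)$, and let $|z|<1$. If $|1-z|\le\omega$, then $|\arg f(z)|\le\pi-\theta'$. Otherwise $|\lambda f(z)|\le1/2$. In both cases $1+\lambda f(z)\ne0$ and $|T(z)|\le1/\sin\theta'$. By the Schwarz lemma, $T(z)/z$ has the same bound.

In this proof let $\|v\|^2=\sum_{k=0}^n\rho^{-k}|v[k]|^2$. By Parseval's identity, an analytic function of $\rho q$ has operator norm at most its maximum modulus on $|z|\le\sqrt\rho$.

Write $g[k]=\nabla J(w[k])$ and $e=s-g$, with $e[n]=0$. Let $\mathbf 1$ be the sequence equal to $1$ for $k\ge0$. In the eigenspace of the Hessian belonging to $\lambda$ we have

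$$g=-T(\rho q)\,e-\frac1\gamma\,\frac{T(z)}{z}\Big|_{z=\rho q}\,b\,w^*,\qquad b=(1-\rho q)^\alpha\mathbf 1.$$

Since $\|e\|\le\sin\theta\,\|g\|$ and $\sin\theta<\sin\theta'$, it follows that $\|g\|\le CLR\|b\|$.

The absolute values of the Taylor coefficients of $(1-z)^\alpha$ sum to $2\alpha\le4$. Hence $|b[k]|\le(1-\rho)^\alpha+4\rho^k$. Moreover, $1/n\le1-\rho\le6\ln n/n$ and $\|\mathbf 1\|\ge n^3$. Therefore $\|b\|\le5(1-\rho)^\alpha\|\mathbf 1\|$, and

$$\|g\|\le CLR(1-\rho)^\alpha\|\mathbf 1\|,\qquad \|w\|\le 2\gamma(1-\sqrt\rho)^{-\alpha}\|g\|\le CR\|\mathbf 1\|.$$

By convexity, $J(\bar w)-J^*\le\|g\|\,\|w-w^*\|/\|\mathbf 1\|^2\le CLR^2(1-\rho)^\alpha$, q.e.d.

## 4. A MULTI-LEVEL CONVEX FUNCTIONAL

The classical difficult functional is a smoothed maximum of the functions $y_i-i$. Its gradient is a unit mass on the positions $i$, and each step reveals one new position. The example becomes harder if the gradients carry more mass. We shall multiply the mass by $1+\delta$ on each of $m$ levels.

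The additional mass can be put on positions not yet reached, where it must be concealed in the error (1.1). This is easy when the remaining mass is concentrated, because the gradient is then long. An algorithm can, however, look for points where the mass is spread out and the gradient is short. For such points we provide a larger affine piece, which puts the additional mass openly into another row of coordinates.

Fix $0\le\beta<1/2$ and integers $K\ge6$, $m\ge1$. Put

$$\nu=1-2\beta,\quad \delta=\frac1{300K},\quad N=K^m,\quad \Lambda_j=(1+\delta)^j,\quad \sigma_r=(4\delta)^r, \tag{4.1}$$

and assume $K^\nu\ge4$. From now on $C$ denotes constants depending only on $\beta$. They stay bounded when $\beta$ ranges over a compact subset of $(0,1/2)$. Intervals of positions are intervals of integers.

**The coordinates.** Let

$$\varphi(i)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(it)\,|2\sin(t/2)|^{-2\beta}\,dt.$$

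For $\beta=0$ this is the unit impulse. For $\beta>0$ it is the covariance of fractional noise [15],

$$\varphi(i)=\frac{\Gamma(1-2\beta)\,\Gamma(|i|+\beta)}{\Gamma(\beta)\,\Gamma(1-\beta)\,\Gamma(|i|+1-\beta)},$$

which lies between $C^{-1}(1+|i|)^{-\nu}$ and $C(1+|i|)^{-\nu}$. In both cases, for every interval $W$,

$$0\le\varphi(i)\le C(1+|i|)^{-\nu},\qquad \sum_{i\in W}\varphi(i)\le C|W|^{1-\nu}. \tag{4.2}$$

If $0\in W$, the last sum is also at least $C^{-1}|W|^{1-\nu}$.

For finitely supported real sequences put $(x,x')=\sum_{i,i'}\varphi(i-i')x_ix'_{i'}$ and $\|x\|^2=(x,x)$. This norm is monotone on nonnegative sequences. We write $x(W)=\sum_{i\in W}x_i$.

**Lemma 1.** (a) If $x$ is supported in $i\le k$ and $x'$ in $i>k$, then $|(x,x')|\le\sin\pi\beta\,\|x\|\,\|x'\|$.

(b) For real $t_1,\dots,t_m$,

$$\Big\|\sum_j t_jK^{-j}\mathbf 1_{(k,\,k+2K^j]}\Big\|^2\le C\sum_j t_j^2K^{-j\nu}.$$

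(c) If $x\ge0$ and $W_j$ is an interval of length $7K^{j-1}$, then

$$\sum_{j=1}^m K^{-(j-1)\nu}\,x(W_j)^2\le C\|x\|^2.$$

Proof. (a) This is the argument of [13]. Take $k=0$, and put $X=\sum x_iz^{-i}$, $X'=\sum x'_iz^i$, $\psi=(1-z)^{-\beta}$. The function $XX'\psi^2$ belongs to the Hardy space $H^1$ and vanishes at $0$. So, with normalized measure on the unit circle,

$$(x,x')=\int XX'|\psi|^2=\int XX'\psi^2\,(\bar\psi/\psi-\cos\pi\beta).$$

The number $\bar\psi/\psi$ has modulus $1$ and argument in $[-\pi\beta,\pi\beta]$. Hence the last factor has modulus at most $\sin\pi\beta$, and the Cauchy–Schwarz inequality applies.

(b) By (4.2), the vectors $K^{j\nu/2-j}\mathbf 1_{(k,k+2K^j]}$ have inner products at most $CK^{-|j-j'|\nu/2}\le C2^{-|j-j'|}$. Their Gram matrix therefore has norm at most $C$.

(c) For $\beta=0$, the vectors $K^{-(j-1)/2}\mathbf 1_{W_j}$ have inner products at most $7\cdot2^{-|j-j'|}$, and the same argument applies. For $\beta>0$, expand the squares. If $i,i'\in W_j$, then $1+|i-i'|\le7K^{j-1}$. Summing a geometric series, we find that the coefficient of $x_ix_{i'}$ is at most $C(1+|i-i'|)^{-\nu}\le C\varphi(i-i')$, q.e.d.

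Let $d=3N(m+1)$. Choose a basis $\xi_{r,i}$ of $\mathbb R^d$, indexed by *rows* $0\le r\le m$ and *positions* $0\le i<3N$, in which different rows are orthogonal and $\xi_{r,i}^{\mathrm T}\xi_{r,i'}=\varphi(i-i')$. Put

$$(\Xi w)_{r,i}=\xi_{r,i}^{\mathrm T}w,\qquad V_k=\{w:\ (\Xi w)_{r,i}=0\ \text{ for all } r \text{ and all } i\ge k\}. \tag{4.3}$$

Thus $V_0=\{0\}$ and $V_k\subset V_{k+1}$. For an array $p$ with rows $p_r$ we write $\|p\|^2=\sum_r\|p_r\|^2=|\Xi^{\mathrm T}p|^2$.

**The recursion.** A *block of level $j$* is an interval $I=[lK^j,(l+1)K^j)$ with an integer $l\ge0$. The next block of the same level is $I^+$. For $j\ge1$ we divide $I\cup I^+$ into consecutive blocks $I_0,\dots,I_{2K-1}$ of level $j-1$. Let

$$\tau_j=16A\,K^{j-1}\Lambda_{j-1}, \tag{4.4}$$

where $A>0$ is the constant of Lemma 2 below.

We define convex functions $H_{r,I}(y)$ of an array $y$. On level $0$, $H_{r,\{i\}}=y_{r,i}$. For a block $I$ of level $j\ge1$ put

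$$v_{r,a}=H_{r,I_a}-\sigma_r\tau_j\,a.$$

Then $H_{r,I}$ is the maximum of the *single options*

$$v_{r,a}+\frac{\delta\Lambda_{j-1}}{K^j}\sum_{i\in I^+}y_{r,i}-\frac{\delta}{16}\,\sigma_r\tau_j,\qquad 0\le a<K, \tag{4.5}$$

and the *split options*

$$\frac{v_{r,a}+v_{r,b}}2+2\delta\,v_{r+1,c}+\frac{\delta\Lambda_{j-1}}{K^j}\sum_{i\in I^+}\max(y_{r,i},0), \tag{4.6}$$

where $a\ge0$, $a+5\le b<K$ and $b\le c<2K$. Finally,

$$h=H_{0,[0,N)},\qquad F(w)=\min_{x}\Big\{h(\Xi x)+\tfrac12|w-x|^2\Big\}. \tag{4.7}$$

As a Moreau envelope, $F$ is convex and has a $1$-Lipschitz gradient.

Resolving all maxima represents $H_{r,I}$ as a maximum of finitely many affine functions, which we call *plans*. A plan chooses an option and a plan for each function $H$ occurring in that option. In (4.6) it also chooses one term of each $\max(y_{r,i},0)$.

Thus a plan is a tree with nodes labelled $(r,I)$. The *weight* of a node is the product of the coefficients $1$, $\frac12$, $2\delta$ leading to it. Every plan has a slope $p\ge0$ and a nonpositive constant term. The slopes do not depend on the $\tau_j$, so the choice of $A$ in (4.4) is not circular.

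**Lemma 2.** The slope $p$ of a plan of $H_{r,I}$, with $I$ of level $j$, is supported in rows $r,\dots,r+j$ and in positions $[\min I,\ \min I+3K^j)$. Moreover,

$$\sum_{r',i}2^{r-r'}p_{r',i}\ge\Lambda_j, \tag{4.8}$$

and there is a constant $A$, depending only on $\beta$, such that for every position $k$

$$\sum_{r',i}\frac{\sigma_r}{\sigma_{r'}}\,\varphi(i-k)\,p_{r',i}\le A. \tag{4.9}$$

In particular, $h$ involves only the rows and positions introduced above.

Proof. We use induction on $j$. The statement on the support follows from $(2K-1)K^{j-1}+3K^{j-1}\le3K^j$.

For (4.8), a single option gives at least $\Lambda_{j-1}+\delta\Lambda_{j-1}$. A split option gives at least $\Lambda_{j-1}+2\delta\cdot\frac12\Lambda_{j-1}$. Both equal $\Lambda_j$.

Since $2\delta\sigma_r/\sigma_{r+1}=\frac12$, induction also gives

$$\sum_{r',i}\frac{\sigma_r}{\sigma_{r'}}\,p_{r',i}\le\tfrac32\,2^{j-1}+\delta\Lambda_{j-1}\le2^j. \tag{4.10}$$

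Let $A_j$ be the supremum of the left side of (4.9) on level $j$, so that $A_0=\varphi(0)$. By (4.2), the sum over $I^+$ in either option contributes at most $C\,2^{j-1}K^{-j\nu}$. The rest of a single option contributes at most $A_{j-1}$.

In a split option the supports of the plans for $I_a$ and $I_b$ are more than $2K^{j-1}$ apart. Hence one of them is at distance at least $K^{j-1}$ from $k$. By (4.2) and (4.10) it contributes at most $C\,2^{j-1}K^{-(j-1)\nu}$. The other one and the plan for $I_c$ contribute at most $\frac12A_{j-1}$ each.

As $K^\nu\ge4$, we obtain $A_j\le A_{j-1}+C2^{-j}$. So the $A_j$ are bounded, q.e.d.

Take $u=C'N^{\nu-1}\sum_{r,i}2^{-r}\xi_{r,i}$. By (4.2) and the lower estimate following it, a suitable $C'$ depending only on $\beta$ gives $(\Xi u)_{r,i}\ge2^{-r}$ and $|u|^2\le CN^\nu$. Every gradient of $F$ equals $\Xi^{\mathrm T}p$ with $p$ a convex combination of slopes of $h$. Therefore (4.8) yields

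$$|\nabla F(w)|\ge G:=\Lambda_m/|u|\quad\text{for all }w,\qquad F(-tu)\le-t\Lambda_m\quad\text{for }t\ge0. \tag{4.11}$$

## 5. QUASIGRADIENT PROPERTY OF THE TRUNCATED GRADIENT

We first determine which options can attain the maximum.

**Lemma 3.** Suppose that

$$-A\sigma_r\le y_{r,i}\le0\qquad\text{for all } r\text{ and all } i\ge k, \tag{5.1}$$

the entries with $i<k$ being arbitrary. Let $H_{r,I}$ occur in the recursion for $h$, with $I$ of level $j$.

(a) If $k\in I$, then $H_{r,I}(y)\ge-(1-\delta/2)\,\sigma_r\tau_{j+1}$.

(b) If $j\ge1$ and $k\in I_l$, $0\le l<2K$, then every maximizing option of $H_{r,I}$ has all its indices at most $l$.

(c) Under the assumption of (b), the indices of any two maximizing single options differ by at most $4$.

Proof. (a) For $j=0$ this follows from $\tau_1=16A$. Let $j\ge1$ and $k\in I_l$ with $l<K$. Then $I^+$ lies beyond $k$. By (5.1) and (4.4), the value of each single option is at least

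$$v_{r,a}-\tfrac{\delta}{8}\,\sigma_r\tau_j. \tag{5.2}$$

Taking $a=l$ and using induction, we get

$$H_{r,I}\ge-\sigma_r\tau_j\Big(1-\frac\delta2+K-1+\frac\delta8\Big)\ge-K\sigma_r\tau_j=-\frac{\sigma_r\tau_{j+1}}{1+\delta}.$$

This implies (a).

(b) For $a>l$ the plans of $I_a$ involve only nonpositive entries of $y$, so their values are nonpositive. Together with (a) this gives, in each of the rows $r'=r,r+1$ and for the indices occurring there,

$$v_{r',a}\le-(l+1)\sigma_{r'}\tau_j\le v_{r',l}-\tfrac\delta2\,\sigma_{r'}\tau_j\qquad(a>l). \tag{5.3}$$

Hence a single option with $a>l$ is strictly improved by taking $a=l$. A split option with $b\le l<c$ is strictly improved by taking $c=l$.

There remains a split option with $b>l$. Then $l<K$, so the last sum in (4.6) vanishes. Also $c>l$, so $v_{r+1,c}\le0$. By (5.3), the value of the option is at most $\max_{a<K}v_{r,a}-\frac\delta4\sigma_r\tau_j$. By (5.2) this is less than the best single option.

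(c) Suppose that the single options $a$ and $b\ge a+5$ both maximize. Then $v_{r,a}=v_{r,b}$, and $b\le l$ by (b). So the split option $(a,b,l)$ is available. By (a), $v_{r+1,l}\ge-2K\sigma_{r+1}\tau_j$. Therefore the split option exceeds the two single ones by at least

$$\frac\delta{16}\sigma_r\tau_j-2\delta\cdot2K\sigma_{r+1}\tau_j=\delta\sigma_r\tau_j\Big(\frac1{16}-\frac{16}{300}\Big)>0.$$

This contradiction completes the proof.

**Theorem 2.** Put

$$B=\tau_{m+1}=16AN\Lambda_m,\qquad \varepsilon=\sin\pi\beta+C\,\delta K^{-\nu/2}, \tag{5.4}$$

with a sufficiently large constant $C$ depending only on $\beta$. For $0\le k<N$ and every $w\in V_k$,

$$F(w)\ge-B,\qquad \operatorname{dist}\big(\nabla F(w),V_{k+1}\big)\le\varepsilon\,|\nabla F(w)|. \tag{5.5}$$

Proof. Let $x$ be the minimizer in (4.7) and $y=\Xi x$. Then $\nabla F(w)=w-x=\Xi^{\mathrm T}p$, where $p$ is a convex combination, with positive coefficients, of slopes of plans attaining $h(y)$. Since $w\in V_k$,

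$$y_{r,i}=-\sum_{i'}\varphi(i-i')\,p_{r,i'}\qquad(i\ge k). \tag{5.6}$$

By (4.9), condition (5.1) holds. Lemma 3(a) gives $F(w)\ge h(y)\ge-B$.

Write $p=p'+p''$, where $p'$ is the part on positions $i\le k$ and $p''$ the part on $i>k$. We estimate $p''$ in two steps.

*1) The terms which contribute to $p''$.* A plan attaining $h(y)$ uses a maximizing option at every node. We claim that each of its blocks begins at a position at most $k$. This is true at the root. It passes from a block $I$ to its children by Lemma 3(b) if $k\in I\cup I^+$, and trivially if $k$ lies beyond $I^+$. Consequently the nodes of level $0$ contribute nothing to $p''$.

The sums in (4.6) contribute nothing either. A maximizing plan can select $y_{r,i}$ from $\max(y_{r,i},0)$ only if $y_{r,i}\ge0$. For $i>k$ such a selection makes $p_{r,i}>0$, and then $y_{r,i}<0$ by (5.6).

Thus $p''$ comes only from the sums in (4.5), at blocks with $k\in I\cup I^+$. Each level has at most two such blocks. Let $\pi_{r,I}$ be the total weight of the nodes $(r,I)$ which use a single option, averaged over the plans. Put $t_{r,j}=\Lambda_{j-1}\sum_I\pi_{r,I}$, summing over these blocks of level $j$. Then

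$$0\le p''_r\le\delta\sum_{j=1}^m t_{r,j}K^{-j}\mathbf 1_{(k,\,k+2K^j]}. \tag{5.7}$$

*2) Each such term is accompanied by concentrated mass.* Fix one of these pairs $(r,I)$. By Lemma 3(c), the single options used at $(r,I)$, in all the plans together, lie among five consecutive indices. By Lemma 2, their subplans are supported in one interval $W$ of length $7K^{j-1}$. The weighted slopes of these subplans sum to at most $p$, entry by entry. Hence (4.8) gives

$$\Lambda_{j-1}\pi_{r,I}\le\sum_{r'\ge r}2^{r-r'}p_{r'}(W).$$

Let $M_{r,j}$ be the largest mass of $p_r$ in an interval of length $7K^{j-1}$. Then $t_{r,j}\le2\sum_{r'\ge r}2^{r-r'}M_{r',j}$. Young's convolution inequality gives $\sum_rt_{r,j}^2\le16\sum_rM_{r,j}^2$. Applying Lemma 1(b) to (5.7), and then Lemma 1(c) in each row, we obtain

$$\|p''\|^2\le C\delta^2\sum_{r,j}K^{-j\nu}M_{r,j}^2\le C\delta^2K^{-\nu}\|p\|^2. \tag{5.8}$$

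Finally, $V_{k+1}^\perp$ is spanned by the $\xi_{r,i}$ with $i>k$. By Lemma 1(a), the projection of $\Xi^{\mathrm T}p$ onto it has length at most $\sin\pi\beta\,\|p'\|+\|p''\|$. Since $\|p'\|\le\|p\|=|\nabla F(w)|$, (5.5) follows, q.e.d.

The factor $K^{-\nu/2}$ in (5.4) is the decisive point. Each level multiplies the mass by $1+\delta$, while the error needed to conceal this is much smaller than $\delta$.

## 6. COMPARISON OF THE CONVERGENCE EXPONENTS

**Theorem 3.** Let $\beta$ and $K$ be as in Section 4, and suppose that $\varepsilon<\sin\theta$. Put

$$\alpha=2-2\beta-\frac{\ln(1+\delta)}{\ln K}. \tag{6.1}$$

There is $c=c(\theta,\beta,K)>0$ such that the following holds for every $n\ge1$, all sufficiently large $D$, and every algorithm of class A, B or C in $\mathbb R^D$. There exist a functional $J$ with $2$-Lipschitz gradient, strongly convex with constant $\mu=cn^{-\alpha}$, and quasigradients satisfying (1.1), for which

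$$J(w[n])-J^*\ \ge\ \tfrac12\big(J(0)-J^*\big)\ \ge\ \tfrac c4\,|w^*|^2\,n^{-\alpha}\ >0. \tag{6.2}$$

For class C, (6.2) holds with probability at least $1/2$. For classes A and B, a dimension of order $n\ln(n+1)$ suffices.

Proof. Choose $m$ with $K^{m-1}\le n<N=K^m$. Choose $0<\eta\le1/4$ with $\varepsilon'=\varepsilon/\sqrt{1-\eta}<\sin\theta$. By (4.11) and (5.4),

$$G^2/B\ge C^{-1}\Lambda_mN^{-1-\nu}=C^{-1}N^{-\alpha}.$$

So, for a sufficiently small $c$, we have $\mu\le\min\{1,\eta G^2/(2B)\}$.

Let $P_k$ be the orthogonal projection onto $V_k$. For a linear isometry $U:\mathbb R^d\to\mathbb R^D$ define

$$J(w)=F(U^{\mathrm T}w)+\tfrac\mu2|w|^2,\qquad s[k]=UP_{k+1}\nabla F\big(P_kU^{\mathrm T}w[k]\big)+\mu w[k]. \tag{6.3}$$

The answer $s[k]$ depends on $U$ only through its restriction to $V_{k+1}$. The numbers $J^*$ and $|w^*|$ do not depend on $U$.

By (4.11), $J(0)\le0$ and $J^*\le-G^2/(2\mu)\le-4B$. Also $J(0)\ge-B$, so $w^*\ne0$. Strong convexity gives $J(0)-J^*\ge\mu|w^*|^2/2$. Consequently (6.2) holds as soon as

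$$J(w[n])\ge-2B. \tag{6.4}$$

Suppose that $U^{\mathrm T}w\in V_k$ with $k\le n$, and let $g=\nabla F(U^{\mathrm T}w)$. Theorem 2 gives $J(w)\ge-B$. Convexity gives $g^{\mathrm T}U^{\mathrm T}w\ge F(U^{\mathrm T}w)-F(0)\ge-B$. Therefore

$$|\nabla J(w)|^2\ge|g|^2-2\mu B+\mu^2|w|^2\ge(1-\eta)|g|^2+\mu^2|w|^2. \tag{6.5}$$

By Theorem 2, the answer (6.3) at such a point has relative error at most $\varepsilon'$. It remains to treat the three classes.

*Class A.* Take any $U$. If $w[k]\in UV_k$, then $s[k]\in UV_{k+1}$. By induction $w[k]\in UV_k$ for all $k\le n$. Hence all answers are admissible and (6.4) holds.

*Class B.* Let $D\ge d+n+1$. When $w[k]$, $k<n$, has been chosen, extend $U$ from $V_k$ to $V_{k+1}$ by columns orthogonal to $w[0],\dots,w[k]$. Return $s[k]$ and the value $F(P_kU^{\mathrm T}w[k])+\mu|w[k]|^2/2$. After $w[n]$ has been chosen, complete $U$ by columns orthogonal to all $n+1$ points. Then $U^{\mathrm T}w[k]\in V_k$ for all $k\le n$. So the values returned were exact, the quasigradients were admissible, and (6.4) holds.

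*Class C.* Choose $U$ uniformly at random, and first run the algorithm with the answers (6.3). The point $w[k]$ is determined by the random seed and by $U$ restricted to $V_k$. Given these, each remaining column of $U$ is uniform on the unit sphere of a space of dimension at least $D-d$. The conditional mean of $|(I-P_k)U^{\mathrm T}w[k]|^2$ is therefore at most $d\,|w[k]|^2/(D-d)$.

Fix $0<\zeta<\mu/4$. For large $D$, Markov's inequality shows that with probability at least $1/2$

$$|(I-P_k)U^{\mathrm T}w[k]|\le\zeta\,|w[k]|\qquad\text{for all }k\le n. \tag{6.6}$$

By averaging, we can fix a $U$ for which (6.6) has probability at least $1/2$ over the seed.

On this event put $w=w[k]$ and $w'=w-U(I-P_k)U^{\mathrm T}w$. Then $U^{\mathrm T}w'\in V_k$, and (6.5) gives

$$|w-w'|\le2\zeta|w'|\le2\zeta\,|\nabla J(w')|/\mu.$$

The answers (6.3) at $w$ and $w'$ differ by at most $|w-w'|$, and the gradients by at most $2|w-w'|$. So the relative error at $w$ is at most $(\varepsilon'+6\zeta/\mu)/(1-4\zeta/\mu)$. This is less than $\sin\theta$ for small $\zeta$.

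The gradients of $F$ lie in a polytope, so $F$ has a Lipschitz constant $L_0$. For small $\zeta$,

$$J(w[n])\ge-B-L_0\zeta|w[n]|+\tfrac\mu2|w[n]|^2\ge-B-\frac{L_0^2\zeta^2}{2\mu}\ge-2B.$$

Now return (6.3) whenever it satisfies (1.1), and the exact gradient otherwise. These answers are always admissible, and on the event (6.6) the run is unchanged. This completes the proof.

Choosing the parameters, we arrive at the main result.

**Theorem 4.** For every $0<\theta<\pi/2$,

$$\alpha_{\rm conv}(\theta)\ <\ 2-\frac{2\theta}\pi\ \le\ \alpha_{\rm quad}(\theta). \tag{6.7}$$

Moreover, with an absolute constant $c>0$,

$$\alpha_{\rm conv}(\theta)\ \le\ 2-c\,\frac{\theta^{2/3}}{\ln(2/\theta)}. \tag{6.8}$$

Proof. The second inequality in (6.7) follows from Theorem 1. By Theorem 3, $\alpha_{\rm conv}(\theta)$ is at most the number (6.1) whenever $\varepsilon<\sin\theta$.

For the first inequality in (6.7), put

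$$\chi=\frac{\ln(1+\delta)}{4\ln K},\qquad \beta=\frac\theta\pi-\chi.$$

For large $K$ we have $\beta\in[\theta/(2\pi),\theta/\pi]$. Thus $\nu\ge1-2\theta/\pi>0$, the condition $K^\nu\ge4$ holds, and the constant in (5.4) stays bounded. Furthermore,

$$\sin\theta-\sin\pi\beta\ \ge\ \pi\chi\cos\theta\ \ge\ \frac{\pi\delta\cos\theta}{8\ln K}.$$

This exceeds $C\delta K^{-\nu/2}$ for large $K$. For such a $K$, Theorem 3 applies with $\alpha=2-2\theta/\pi-2\chi$.

For (6.8), take $\beta=0$. Then $\varepsilon=CK^{-3/2}$ with an absolute constant. So $\varepsilon<\sin\theta$ for an integer $K\ge6$ of order $\theta^{-2/3}$. For this $K$, the quantity $\ln(1+\delta)/\ln K$ is at least a constant multiple of $\theta^{2/3}/\ln(2/\theta)$, q.e.d.

For small angles, the loss against Nesterov's exponent $2$ is at most proportional to $\theta$ on quadratic functionals. By (6.8), the loss on convex functionals is larger by a factor which tends to infinity as $\theta\to0$.

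The separation can also be stated in terms of the condition number $\kappa=L/\mu$. By Theorem 1, the error on a strongly convex quadratic functional can be halved in $\kappa^{\pi/(2\pi-2\theta)+o(1)}$ steps. By Theorem 3, with the parameters chosen above, general strongly convex functionals in high dimension require a strictly larger power of $\kappa$. No control of the coefficients of a multi-step algorithm removes this difference, even one which knows $J$.

These are asymptotic statements about worst-case errors, and the gap obtained in (6.7) is numerically very small. The exact value of $\alpha_{\rm conv}(\theta)$, and the true power of $\theta$ in (6.8), are not settled by the present argument.
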